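# Local sensitivity analysis without small perturbations: the posterior mean for planar Darcy flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local sensitivity analysis approximates the posterior mean by a second-order Taylor formula, which has been justified for priors of small amplitude. We show that, for log-normal Darcy flow in the plane with point sensors, its relative error tends to zero with the correlation length at every fixed amplitude. We also determine the exact noise level at which this stops being true. Below that level the posterior places almost impermeable spots on some of the sensors. These sensors are selected by an $\ell^0$-penalized least-squares problem, and the formula then holds for corrected data.

## 1. Introduction

### 1.1. Motivation

Let $\xi$ be a centered random perturbation of the reference point $0$, and let $\eta$ be an observation of $Q(\xi)\in\mathbb R^K$ under Gaussian noise with covariance $\Sigma$. Dölz and Ebert [8] expand the posterior mean as
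$$
\mathbb E^\eta[\xi]=m(\eta)+\mathcal O(\|\xi\|_{L^3(\Omega;X)}^3),\qquad
m(\eta)=\operatorname{Cov}\big[\xi,\langle\eta-Q(0),\mathrm D_0Q[\xi]\rangle_\Sigma\big], \tag{1.1}
$$
where $\langle y,z\rangle_\Sigma=y^\top\Sigma^{-1}z$. They also iterate this formula and relate its fixed points to Tikhonov regularization.

Their main example is two-dimensional Darcy flow. The unknown is the log-permeability, $Q$ consists of point values of the pressure, and the covariance kernel is Gaussian. Such a prior has an amplitude $\alpha$ and a correlation length $\varepsilon$, and (1.1) concerns $\alpha\to0$.

We ask whether, in this example, the amplitude has to be small at all. For fixed $\alpha$, fixed noise and $\varepsilon\to0$, the term $m(\eta)$ has size $\varepsilon^2$, while the remainder bound in (1.1) does not tend to zero. Nevertheless, $m(\eta)$ turns out to be the correct leading term.

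### 1.2. Linearization methods for Bayesian inverse problems

Taylor-based approximations are usually justified by concentration near one point. This is the case for small priors [8] and for the Laplace approximation [12, 23]. In our regime the posterior keeps fluctuations of order one.

In hydrology, linearized cross-covariances are the basis of cokriging [14, 26]. Dagan [7] examined the robustness of first-order head covariances by computing the next term in the variance. That is again a perturbative argument.

### 1.3. Homogenization for forward problems

In the plane, an isotropic log-normal medium homogenizes to its geometric mean. This is the duality of Keller, Matheron and Dykhne [13, 16, 9]. Quantitative homogenization for log-normal coefficients is developed in [6, 1]; the corrector estimates of [6] have log-normal tails with unspecified constants. Large deviations in one dimension are studied in [2].

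In inverse problems, homogenization has been used to estimate effective coefficients and to model the error due to fine scales [18, 19]. We consider the posterior mean of the fine-scale field itself. At fixed noise it vanishes in the homogenization limit, so identifying that limit is not enough.

### 1.4. Contributions

Let $\alpha>0$ be arbitrary, let $\varepsilon\to0$, and put $L=\log(1/\varepsilon)$.

1. For fixed noise, $m(\eta)$ approximates the posterior mean with vanishing relative $L^1$ error. This persists down to a sharp noise threshold of order $1/L$ (Corollary 4.5). For independent noise, the threshold is reached when some reading exceeds its prediction by $2L/\alpha$ standard deviations.
2. We identify the posterior mean on both sides of the threshold (Theorem 4.4). Below it, the log-permeability develops spikes of depth $2L$ at certain sensors. As a by-product we obtain the exact constant in the tail of the pointwise pressure (Corollary 4.6).
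3. The global Tikhonov minimizer obeys the same asymptotics. The iteration of [8] converges at every amplitude, but below the threshold it misses that minimizer (Theorems 5.1 and 5.2).

We are not aware of earlier results of these kinds. Rejection of outliers is classical for heavy-tailed noise models [20]. Here both prior and noise are Gaussian, and the equation produces the effect.

Besides planar duality, we borrow several techniques:

- Gaussian integration by parts, which turns covariances into averaged sensitivities as in ensemble methods [22];
- comparison with equilibrated fluxes [21] and convergence of energy densities [11];
- level set estimates [24];
- hole filling [25], with weights handled as in [3, 6];
- the isoperimetric approach to large deviations [15].

### 1.5. Outline

Section 2 fixes the model and collects tools. Section 3 studies $Q$ and $\mathrm DQ$ at typical prior samples modified by large Cameron–Martin shifts. Section 4 treats the posterior, and Section 5 the iteration. Section 6 gives two examples, and Section 7 concludes.

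## 2. Preliminaries

Limits refer to $\varepsilon\to0$, and constants $C$ do not depend on $\varepsilon$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathcal D)$ and sum over repeated indices $i,j\in\{1,2\}$.

### 2.1. The Bayesian inverse problem

Let $\mathcal D\subset\mathbb R^2$ be a bounded convex domain, $X=C(\overline{\mathcal D})$, and let $x_1,\dots,x_K\in\mathcal D$ be distinct. For $b\in L^\infty(\mathcal D)$ define
$$
-\operatorname{div}(e^b\nabla u_b)=1,\quad u_b\in H_0^1(\mathcal D),\qquad Q(b)=(u_b(x_k))_{k=1}^K .
$$
We take $b=0$ as reference point. Any other constant only rescales $Q$.

By Meyers' theorem [17, 10], for each $b$ there is $p>2$ such that $-\operatorname{div}e^b\nabla\colon W_0^{1,s}\to W^{-1,s}$ is an isomorphism for $p'\le s\le p$. Hence $Q$ is well defined and smooth on $L^\infty(\mathcal D)$, with
$$
\mathrm D_bQ_k[\varphi]=\dot u(x_k),\qquad -\operatorname{div}(e^b\nabla\dot u)=\operatorname{div}(\varphi e^b\nabla u_b),\quad \dot u\in H_0^1(\mathcal D)\cap X. \tag{2.1}
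$$
Equivalently, $\mathrm D_bQ_k[\varphi]=\int S_{b,k}\varphi$, where $S_{b,k}=-e^b\nabla u_b\cdot\nabla G_{b,k}$ and $G_{b,k}$ is the Green function with pole $x_k$. Using the exponent $p$ for $u_b$ and an exponent in $(p',2)$ for $G_{b,k}$, we see that $b\mapsto S_b=(S_{b,k})_k$ is Lipschitz near $0$ with values in $L^\nu$, for some $\nu>1$.

Let $g$ be the centered stationary Gaussian field on $\mathbb R^2$ with covariance $e^{-|x-y|^2}$. The prior $\mu$ is the law of $\xi=\alpha g(\cdot/\varepsilon)$ on $X$. Its covariance operator is
$$
\mathcal C\psi=\alpha^2\int_{\mathcal D}c_y\,\psi(y)\,\mathrm dy,\qquad c_y(x)=e^{-|x-y|^2/\varepsilon^2}.
$$
We fix data $\eta\in\mathbb R^K$ and a positive definite matrix $\Sigma_0$, and assume throughout that
$$
\Sigma=\beta_\varepsilon^{-1}\Sigma_0,\qquad \beta_\varepsilon/L^2\to\beta\in[0,\infty).
$$
Fixed noise corresponds to $\beta=0$. The posterior is
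$$
\mathrm d\mu^\eta=Z^{-1}e^{-\Phi}\,\mathrm d\mu,\qquad \Phi(b)=\tfrac12\|\eta-Q(b)\|_\Sigma^2 .
$$

Put $\kappa=\pi\alpha^2\varepsilon^2\beta_\varepsilon$. We have $m(\eta)=\mathcal C\langle\eta-Q(0),S_0\rangle_\Sigma$, and $(\pi\alpha^2\varepsilon^2)^{-1}\mathcal C$ is an approximate identity. Thus, locally uniformly in $\eta$,
$$
\kappa^{-1}m(\eta)\to\langle\eta-Q(0),S_0\rangle_{\Sigma_0}\quad\text{in }L^1(\mathcal D). \tag{2.2}
$$
The limit vanishes only for $\eta=Q(0)$. Indeed, suppose that $\nabla u_0\cdot\nabla G=0$ for a linear combination $G$ of the $G_{0,k}$. Testing $-\Delta u_0=1$ with $\min(|G|,1)$ gives $G=0$.

### 2.2. Gaussian measures

The Cameron–Martin space $H$ of $\mu$ satisfies $\langle h,c_y\rangle_H=\alpha^{-2}h(y)$. Each $h\in H$ has an extension to $\mathbb R^2$ with $\|h(\varepsilon\,\cdot)\|_{H^3(\mathbb R^2)}\le C\|h\|_H$. Therefore
$$
\|h\|_\infty\le\alpha\|h\|_H,\qquad \varepsilon\|\nabla h\|_\infty\le C\|h\|_H,\qquad \sum_\square\sup_\square|h|^2\le C\|h\|_H^2, \tag{2.3}
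$$
where $\square$ runs over the closed squares of the grid $\varepsilon\mathbb Z^2$.

We use three standard facts [4]. Let $B_H$ be the closed unit ball of $H$. Borell's inequality [5] gives, for compact $A\subset X$ with $\mu(A)\ge\frac12$,
$$
\mu(A+sB_H)\ge1-e^{-s^2/2},\qquad s\geq 0. \tag{2.4}
$$
The Cameron–Martin formula and Hölder's inequality give, for Borel sets $A$ and $p>1$,
$$
\mu(A)\ge\mu(A-h)^p\exp\Big(-\frac{p}{2(p-1)}\|h\|_H^2\Big). \tag{2.5}
$$
Finally, let $\Theta\in C^1(X)$ and its derivative grow at most exponentially. Then, for $\psi\in L^\infty(\mathcal D)$,
$$
\mathbb E\Big[\Theta(\xi)\int\psi\xi\Big]=\mathbb E\big[\mathrm D_\xi\Theta[\mathcal C\psi]\big]. \tag{2.6}
$$

### 2.3. Correctors and planar duality

**Lemma 2.1.** *Let $\mathsf a=e^{\alpha g}$. There are stationary vector fields $P_1,P_2$, which are functions of $g$ and have moments of all orders, such that $P_i$ is curl-free, $\mathsf aP_i$ is divergence-free, and*
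$$
\mathbb E[P_i]=\mathbb E[\mathsf aP_i]=e_i,\qquad \mathbb E[\mathsf aP_i\cdot P_j]=e_i\cdot e_j .
$$

*Proof.* The covariance of $g$ is integrable and Hölder continuous. By [6, Lemma 1.6 and Proposition 3.3], there are stationary curl-free $P_i$ with $\mathbb E[P_i]=e_i$ and $\operatorname{div}(\mathsf aP_i)=0$ such that $\int_{B_1}\mathsf a|P_i|^2$ has all moments. A potential of $P_i$ solves $\Delta v+\alpha\nabla g\cdot\nabla v=0$. With $\tau=(1+\alpha\sup_{B_1}|\nabla g|)^{-1}$, the interior gradient estimate gives $|P_i(0)|^2\le C\tau^{-2}\int_{B_\tau}|P_i|^2$. So $P_i(0)$ has all moments.

The rest is the classical duality argument. For square-integrable stationary fields $P$ and $P'$ that are curl-free and divergence-free, respectively, one has $\mathbb E[P\cdot P']=\mathbb E[P]\cdot\mathbb E[P']$, see [11]. This shows that the $P_i$ are unique and that $\mathbb E[\mathsf aP_i\cdot P_j]=\mathbb E[\mathsf aP_i]\cdot e_j$. By isotropy, this matrix is $\lambda\operatorname{Id}$ with $\lambda>0$.

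The rotated field $(\mathsf aP_1)^\perp$ is curl-free with mean $\lambda e_1^\perp$. Its product with $\mathsf a^{-1}$ is divergence-free with mean $e_1^\perp$. Since $\mathsf a^{-1}$ and $\mathsf a$ have the same law, the second mean is $\lambda$ times the first. Hence $\lambda=1$. ∎

### 2.4. Pointwise estimates in the plane

For continuous $z\in W^{1,1}$ and almost every circle $\partial B_\tau$ about a given point,
$$
\max_{\partial B_\tau}|z|\le\int_{\partial B_\tau}\big(|\nabla z|+|z|/\tau\big). \tag{2.7}
$$

**Lemma 2.2.** *Let $B$ be $\mathcal D$ or a disc, let $a\in C(\overline B)$ be positive, and let $w\in H_0^1(B)$ solve $-\operatorname{div}(a\nabla w)=1$. For $x\in B$ and $y\in\mathbb R^2$ put $W=B_{|x-y|/2}(y)$, which is empty if $y=x$. Then, with an absolute constant,*
$$
0\le w(x)\le C\int_{B\setminus W}a^{-1}.
$$

*Proof.* By continuity in $a$ we may assume that $a$ is smooth. Let $G$ be the Green function with pole $x$, extended by zero, so that $w(x)=\int G$. For $\lambda\ge0$ and $s>0$ put
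$$
z=\min((G-\lambda)_+,s),\qquad O=\{G>\lambda+s\},\qquad \mathcal V=\int_{W^c}|\nabla z| .
$$
Then $\int a|\nabla z|^2=z(x)=s$. By the maximum principle, $O$ is connected and contains $x$.

The scale-invariant Sobolev inequality outside a disc gives $\|z\|_{L^2(W^c)}\le C\mathcal V$. Hence $s|O\setminus W|^{1/2}\le C\mathcal V$.

If $O$ meets $W$, then every circle $\partial B_\tau(x)$ with $|x-y|/4<\tau<|x-y|/2$ meets $O$ and avoids $W$. Integrating (2.7) over these radii gives $s|x-y|\le C\mathcal V$, that is, $s|W|^{1/2}\le C\mathcal V$.

In either case, by the Cauchy–Schwarz inequality,
$$
s^2|O|\le C\mathcal V^2\le Cs\int_{\{\lambda<G<\lambda+s\}\setminus W}a^{-1}.
$$
Divide by $s$, sum over $\lambda=0,s,2s,\dots$, and let $s\to0$. ∎

We call the numbers $2^{-n}$ dyadic. Fix a dyadic $r_0\le1$ such that the discs $B_{2r_0}(x_k)$ are disjoint and lie in $\mathcal D$. For a given sensor $x_k$ we write $B_r=B_r(x_k)$ and $A_r=B_r\setminus B_{r/2}$, and $(w)_r$ denotes the mean of $w$ over $A_r$.

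**Lemma 2.3.** *Let $b\in X$, $a=e^b$, $|\varphi|\le1$, and let $\dot u$ be as in (2.1). Put*
$$
\mathcal E(r)=r+\int_{B_r}a\big(|\nabla u_b|^2+|\nabla\dot u|^2\big).
$$
*Let $r'\le r\le r_0$ be dyadic, and assume for all dyadic $\tau\in[r',r]$ that*
$$
(a^2+a^{-2})_\tau\le\Lambda,\qquad\int_{B_\tau}|x-x_k|^2a^{-1}\le\Lambda\tau. \tag{2.8}
$$
*Then, with absolute constants,*
$$
\mathcal E(r')\le C\Lambda^2(r'/r)^{1/(C\Lambda)}\mathcal E(r),\qquad |(\dot u)_{r'}-(\dot u)_r|\le C\Lambda^3\mathcal E(r)^{1/2}.
$$
*One may replace $(\dot u)_{r'}$ by $\dot u(x_k)$ if $\varphi=0$ on $B_{r'}$, or if (2.8) holds for all dyadic $\tau\le r$.*

*Proof.* Both $w=u_b$ and $w=\dot u$ solve $\operatorname{div}(a\nabla w+\mathbf f)=0$, with $\mathbf f=(x-x_k)/2$ and $\mathbf f=\varphi a\nabla u_b$, respectively. Put $E_w(\tau)=\int_{B_\tau}a|\nabla w|^2$. Hölder's inequality and the embedding $W^{1,4/3}\subset L^4$ give
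$$
\int_{A_\tau}a|w-(w)_\tau|^2\le C\Lambda\tau^2\int_{A_\tau}a|\nabla w|^2.
$$
Inserting this into Caccioppoli's inequality yields
$$
E_w(\tau/2)\le C\Lambda\Big(E_w(\tau)-E_w(\tau/2)+\int_{B_\tau}a^{-1}|\mathbf f|^2\Big).
$$
With $n=2(1+C\Lambda)\ge4$, we obtain
$$
E_w(\tau/2)\le(1-2/n)E_w(\tau)+\int_{B_\tau}a^{-1}|\mathbf f|^2 .
$$
The last integral is at most $\Lambda\tau$ for $w=u_b$, and at most $E_{u_b}(\tau)$ for $w=\dot u$. Thus $E_{\dot u}(\tau)+nE_{u_b}(\tau)+4n\Lambda\tau$ shrinks by the factor $1-1/n$ when $\tau$ is halved. This proves the first estimate.

The second follows by summing
$$
|(\dot u)_{\tau/2}-(\dot u)_\tau|\le C\tau^{-1}\int_{A_\tau\cup A_{\tau/2}}|\nabla\dot u|\le C\Lambda^{1/4}\mathcal E(\tau)^{1/2}.
$$
If (2.8) holds at all small scales, let $r'\to0$. If $\varphi=0$ on $B_{r'}$, use (2.7) and Poincaré's inequality to find a circle in $A_{r'}$ on which $|\dot u-(\dot u)_{r'}|\le C\Lambda^{1/4}\mathcal E(r')^{1/2}$. Then apply the maximum principle inside that circle. ∎

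Taking $\Lambda=Ce^{2\|b\|_\infty}$ and using the energy estimate and Lemma 2.2, we get
$$
|Q(b)|+\|\mathrm D_bQ\|_{L^\infty\to\mathbb R^K}\le Ce^{C\|b\|_\infty},\qquad b\in X. \tag{2.9}
$$

## 3. Sensitivities at large amplitude

### 3.1. Perturbation model

We will write posterior samples as typical prior samples plus Cameron–Martin shifts. Fix any deterministic family $\varphi=\varphi_\varepsilon\in L^\infty(\mathcal D)$ with $|\varphi|\le1$. It is the direction in which we differentiate, and it may oscillate arbitrarily.

**Lemma 3.1.** *There are $\Lambda_0<\infty$, $\delta=\delta_\varepsilon\to0$ and, for small $\varepsilon$, compact sets $\mathcal G_\varepsilon\subset X$ with $0\in\mathcal G_\varepsilon$ and $\mu(\mathcal G_\varepsilon)\ge\frac12$, with the following property. Every $\zeta\in\mathcal G_\varepsilon$ is $C^1$, and there are $N_i,\sigma_i\in W^{1,4}(\mathcal D)$ such that, with $p_i=e_i+\nabla N_i$:*

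- (R1) *$e^\zeta p_i=e_i+\nabla^\perp\sigma_i$, with $\|\nabla N_i\|_4+\|\nabla\sigma_i\|_4\le\Lambda_0$ and $\|N_i\|_\infty+\|\sigma_i\|_\infty\le\delta$.*
- (R2) *$\|\zeta\|_\infty+\varepsilon\|\nabla\zeta\|_\infty\le\delta L$.*
- (R3) *The means of $e^{2\zeta}+e^{-2\zeta}$ over $\mathcal D$ and over all annuli $A_r$, $r\le r_0$, around the sensors are at most $\Lambda_0$.*
- (R4) *$\|\varphi\,(e^\zeta p_i\cdot p_j-e_i\cdot e_j)\|_{H^{-1}(\mathcal D)}\le\delta$.*

*Proof.* For $\zeta=\xi$ take $p_i=P_i(\cdot/\varepsilon)$, and let $N_i,\sigma_i$ be the potentials with mean zero. By Lemma 2.1 and the ergodic theorem, they tend to zero weakly in $W^{1,4}$, hence uniformly, almost surely. A union bound over grid squares shows that the left-hand side of (R2) is $\mathcal O(\sqrt L)$ with probability tending to one. For large $\Lambda_0$, the bounds involving $\Lambda_0$ hold with probability at least $0.9$, by Markov's inequality and Wiener's maximal ergodic inequality.

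The field $\Psi=\mathsf aP_i\cdot P_j-e_i\cdot e_j$ is centered and square-integrable. Since $g$ is mixing, $\mathbb E[\Psi(0)\Psi(y)]\to0$ as $|y|\to\infty$. So for each $f\in L^2(\mathcal D)$,
$$
\mathbb E\Big(\int f\varphi\,\Psi(\cdot/\varepsilon)\Big)^2\le\iint|f(x)f(y)|\,\big|\mathbb E\big[\Psi(0)\Psi(\tfrac{x-y}\varepsilon)\big]\big|\,\mathrm dx\,\mathrm dy\to0 .
$$
Moreover, $\mathbb E\|\varphi\Psi(\cdot/\varepsilon)\|_2^2$ is bounded. Expanding in Dirichlet eigenfunctions gives $\mathbb E\|\varphi\Psi(\cdot/\varepsilon)\|_{H^{-1}}^2\to0$.

If $\delta\to0$ slowly, all conditions therefore hold with probability at least $\frac34$. Choose a compact set of such realizations $g\in C^1(\mathbb R^2)$ with probability at least $\frac12$, and take its image in $X$. Finally add $\zeta=0$, with $N_i=\sigma_i=0$. ∎

Along a sequence $\varepsilon\to0$, we call
$$
b=\zeta+h,\qquad\zeta\in\mathcal G_\varepsilon,\qquad\|h\|_H=\mathcal O(L),
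$$
an *admissible sequence*, and we write $a=e^b$. Limits proved for all admissible sequences hold uniformly in $\zeta\in\mathcal G_\varepsilon$ and $\|h\|_H\le CL$.

The shift may change $a$ by powers of $\varepsilon$, but only on a small set. Let $U_0$ be the union of the grid squares on which $\sup|h|>1/L$. By (2.3) there are at most $CL^4$ of them. Put
$$
\chi=(1-\operatorname{dist}(\cdot,U_0)/\varepsilon)_+,\qquad U=\{\chi>0\}.
$$
Then $|U|\le C\varepsilon^2L^4$, and the diameters of the components of $U$ sum to at most $C\varepsilon L^4$. Off $U_0$ we have $a=e^\zeta(1+\mathcal O(1/L))$. By (R2), $e^{\pm\zeta}\le\varepsilon^{-o(1)}$ everywhere.

### 3.2. Homogenization of admissible sequences

**Lemma 3.2.** *Let $b$ be admissible and let $f\in L^\infty(\mathcal D)$ be fixed. Let $w,\bar w\in H_0^1(\mathcal D)$ solve $-\operatorname{div}(a\nabla w)=f=-\Delta\bar w$. There are $V\in C_c^\infty(\mathcal D)$ and $\tilde v\in W_0^{1,4}(\mathcal D)$ with*
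$$
\|V-\bar w\|_{W^{1,4}}\to0,\qquad\|V\|_{C^2}\le\min(L,1/\delta)^{1/4},\qquad\|\tilde v-\bar w\|_\infty\to0,
$$
*such that*
$$
\int_{\{|w-\tilde v|<\varepsilon^{-1/4}\}}a|\nabla(w-\tilde v)|^2\to0, \tag{3.1}
$$
$$
\|a^{1/2}\nabla\tilde v-e^{\zeta/2}p_i\partial_iV\|_2\to0,\qquad\|a^{1/2}\nabla\tilde v\|_2=\mathcal O(1). \tag{3.2}
$$

*Proof.* By convexity, $\bar w\in H^2\cap H_0^1\subset W_0^{1,4}$. Running slowly through an approximating sequence, we find $V$ as stated, with $\operatorname{dist}(\operatorname{supp}V,\partial\mathcal D)\ge1/L$. Define
$$
v=V+N_i\partial_iV,\qquad q=\nabla\bar w+\nabla^\perp(\sigma_i\partial_iV).
$$
Then $-\operatorname{div}q=f$, and $v\to\bar w$ uniformly. By (R1) and (R3),
$$
\|\nabla v\|_4+\|q\|_4+\|e^{\zeta/2}\nabla v\|_2\le CL^{1/4}.
$$
Furthermore,
$$
q-e^\zeta\nabla v=\nabla(\bar w-V)+\sigma_i\nabla^\perp\partial_iV-e^\zeta N_i\nabla\partial_iV,
$$
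so that $\|e^{-\zeta/2}(q-e^\zeta\nabla v)\|_2\to0$.

Next we make $v$ locally constant on $U_0$. Extend $v$ by zero. On each component of $U$ pick a point $y$ and set $\tilde v=v-\chi\,(v-v(y))$. Off $U$ set $\tilde v=v$. Components meeting $\operatorname{supp}V$ stay away from $\partial\mathcal D$, so $\tilde v\in W_0^{1,4}$. Morrey's inequality gives $\|\tilde v-v\|_\infty\le\varepsilon^{1/2-o(1)}$. With Hölder's inequality and $|\nabla\chi|\le1/\varepsilon$, we get
$$
\|\nabla(\tilde v-v)\|_2+\|\chi q\|_2+\|f\chi-q\cdot\nabla\chi\|_1\le\varepsilon^{1/2-o(1)}. \tag{3.3}
$$

On $U_0$ we have $\nabla\tilde v=0$ and $\|e^{\zeta/2}p_i\partial_iV\|_{L^2(U_0)}\le\varepsilon^{1/2-o(1)}$. Off $U_0$, the difference in (3.2) equals
$$
a^{1/2}\nabla(\tilde v-v)+(a^{1/2}-e^{\zeta/2})\nabla v+e^{\zeta/2}N_i\nabla\partial_iV .
$$
Each term tends to zero in $L^2$, which proves the first part of (3.2).

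The residual $\mathcal R=(1-\chi)q-a\nabla\tilde v$ vanishes on $U_0$. Off $U_0$ it equals
$$
(q-e^\zeta\nabla v)-\chi q+(e^\zeta-a)\nabla v+a\nabla(v-\tilde v).
$$
Hence $\|a^{-1/2}\mathcal R\|_2\to0$. For $z\in H_0^1\cap L^\infty$ we have $\int fz=\int q\cdot\nabla z$ and $\int\chi q\cdot\nabla z=\int(f\chi-q\cdot\nabla\chi)z$. By (3.3),
$$
\Big|\int fz-\int a\nabla\tilde v\cdot\nabla z\Big|\le o(1)\|a^{1/2}\nabla z\|_2+\varepsilon^{1/2-o(1)}\|z\|_\infty .
$$
Taking for $z$ the truncation of $w-\tilde v$ at $\pm\varepsilon^{-1/4}$ gives (3.1). Taking $z=\tilde v$ gives the second part of (3.2). ∎

### 3.3. Measurements and their derivatives

An admissible shift can change the limit of a measurement only upwards, and only by reaching depth $2L$ at the sensor.

**Lemma 3.3.** *Let $b=\zeta+h$ be admissible and $1\le k\le K$.*

1. *We have $\liminf Q_k(b)\ge Q_k(0)$.*
2. *Let $W=B_{|y-x_k|/2}(y)$ with arbitrary $y=y_\varepsilon$. If $h\ge-(2-\theta)L$ on $B_r(x_k)\setminus W$ for some fixed $r,\theta>0$, then $Q_k(b)\to Q_k(0)$.*
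3. *We have $Q_k(b)\ge\varepsilon^{2+o(1)}e^{-h(x_k)}$.*

*Proof.* Apply Lemma 3.2 with $f=1$. Let $z$ be $1-\chi$ times the truncation of $u_b-\tilde v$ at $\pm1$. By (3.1) and (R3),
$$
\|\nabla z\|_1\le o(1)\Big(\int_{\mathcal D\setminus U_0}a^{-1}\Big)^{1/2}+|U|/\varepsilon\to0,
$$
so $z\to0$ in $W_0^{1,1}$.

Fix a small $r$. The radii of the circles about $x_k$ that meet $U$ form a set of measure $\mathcal O(\varepsilon L^4)$. By (2.7), there are therefore $\tau\in(r/2,r)$ with $\max_{\partial B_\tau}|u_b-u_0|\to0$. Let $w$ be the function of Lemma 2.2 for the disc $B_\tau$. The maximum principle for $u_b-w$ gives
$$
|Q_k(b)-Q_k(0)-w(x_k)|\le\operatorname{osc}_{B_r}u_0+o(1).
$$
Since $w\ge0$, letting $r\to0$ proves the first claim. Under the hypothesis of the second, Lemma 2.2 and (R3) give
$$
w(x_k)\le C\int_{B_r\setminus W}a^{-1}\le Cr+|U_0|\,\varepsilon^{-2+\theta-o(1)}=Cr+o(1).
$$
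Again let $r\to0$.

For the third claim, (2.3) and (R2) give $\|\nabla b\|_\infty\le1/\tau$ with $\tau=\varepsilon/(CL)$. Then $\frac16e^{-b(x_k)-1}(\tau^2-|x-x_k|^2)$ is a subsolution on $B_\tau$, so it lies below $u_b$. ∎

For $t\in[0,\infty)^K$ define the spike profile
$$
h_t=-2L\sum_{k:\,t_k>0}c_{x_k}.
$$
Let $\rho$ be the dyadic number in $[\varepsilon L^{3/4},2\varepsilon L^{3/4})$.

**Lemma 3.4.** *Let $b$ be admissible with $\|b-h_t\|_\infty=o(L)$. Suppose that $\varphi=0$ on $B_\rho(x_k)$ whenever $t_k>0$. Then $\mathrm D_bQ[\varphi]-\mathrm D_0Q[\varphi]\to0$.*

*Proof.* We have $a^{-1}\le\varepsilon^{-2-o(1)}$ everywhere. Outside the discs $B_{\rho/2}(x_k)$ with $t_k>0$, we have $a^{\pm1}\le\varepsilon^{-o(1)}$. In particular,
$$
\int_{\mathcal D}a^{-1}\le C+|U_0|\,\varepsilon^{-2-o(1)}\le\varepsilon^{-o(1)}. \tag{3.4}
$$
By Lemma 2.2 and comparison, the solutions in Lemma 3.2 satisfy $\|w\|_\infty\le\varepsilon^{-o(1)}$. So the integral in (3.1) extends over all of $\mathcal D$.

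Fix $k$ and a dyadic $r\le r_0$. Let $\dot u$ and $\dot u_0$ be given by (2.1) for $b$ and $0$. Apply Lemma 3.2 to $f=1$ and to $f'=\mathbf 1_{A_r}/|A_r|$, and mark the objects belonging to $f'$ with a prime. Then
$$
\begin{aligned}
(\dot u)_r=-\int\varphi\,a\nabla u_b\cdot\nabla w'
&=-\int\varphi\,e^\zeta p_i\cdot p_j\,\partial_iV\partial_jV'+o(1)\\
&=-\int\varphi\,\nabla V\cdot\nabla V'+o(1)=(\dot u_0)_r+o(1).
\end{aligned} \tag{3.5}
$$
The third equality uses (R4) and $\|\partial_iV\partial_jV'\|_{H_0^1}\le C\delta^{-1/2}$.

It remains to pass from means to point values. Let $r_1$ be the dyadic number in $[\sqrt\varepsilon,2\sqrt\varepsilon)$. For $r_1\le\tau\le r_0$,
$$
(a^2+a^{-2})_\tau\le C+|U_0|\,\varepsilon^{-o(1)}\tau^{-2}\le C,
$$
$$
\int_{B_\tau}|x-x_k|^2a^{-1}\le C\tau^2+\rho^2\varepsilon^{-o(1)}\le C\tau .
$$
Also $\mathcal E(r_0)=\mathcal O(1)$, since $\|a^{1/2}\nabla\dot u\|_2\le\|a^{1/2}\nabla u_b\|_2=\mathcal O(1)$. Lemma 2.3 gives $\mathcal E(\tau)\le C\tau^{2\gamma}$ in this range, with $\gamma>0$ independent of $\varepsilon$.

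For $\tau\le r_1$, condition (2.8) holds with $\Lambda=\varepsilon^{-o(1)}$, by (3.4) and the pointwise bounds on $a$. It holds down to $\tau=\rho$ if $t_k>0$, and at all scales otherwise. Applying Lemma 2.3 in both ranges yields
$$
|\dot u(x_k)-(\dot u)_r|\le Cr^\gamma+\varepsilon^{-o(1)}r_1^\gamma=Cr^\gamma+o(1).
$$
The same bound holds for $\dot u_0$. Combine these with (3.5) and let $r\to0$. ∎

## 4. Local sensitivity analysis for the posterior mean

### 4.1. Concentration of the posterior

Let $|t|_0$ be the number of nonzero entries of $t$, and define
$$
J(t)=\frac\beta2\|\eta-Q(0)-t\|_{\Sigma_0}^2+\frac2{\alpha^2}|t|_0,\qquad t\in[0,\infty)^K. \tag{4.1}
$$
Let $J^*$ be the minimum of $J$ and $\mathcal T$ its set of minimizers. If $\beta=0$, then $\mathcal T=\{0\}$. If $\beta>0$, then $J$ is coercive and lower semicontinuous, and by strict convexity each support carries at most one minimizer. So $\mathcal T$ is finite and nonempty.

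We use the Tikhonov functional $F$ and a version $Y$ of it that is centered at typical prior samples:
$$
F(h)=\Phi(h)+\tfrac12\|h\|_H^2,\qquad Y(b)=\Phi(b)+\tfrac12d(b)^2,\qquad d(b)=\min_{\zeta\in\mathcal G_\varepsilon}\|b-\zeta\|_H .
$$
Here $\|\cdot\|_H=\infty$ off $H$. This function is lower semicontinuous on $X$, so the minimum is attained.

**Lemma 4.1.** *For $t\in[0,\infty)^K$ and $\theta>0$ let $\mathcal A=\{b:|Q(b)-Q(0)-t|<\theta\}$. Then*
$$
\liminf L^{-2}\log\mu(\mathcal A)\ge-2|t|_0/\alpha^2 .
$$
*Moreover, both $\log(1/Z)$ and $\inf_HF$ are at most $(J^*+o(1))L^2$.*

*Proof.* Let $I$ be the support of $t$ and $\theta'>0$. For $M$ in the cube $[0,(2+\theta')L]^I$ put $h^M=-\sum_{k\in I}M_kc_{x_k}$. Then
$$
\tfrac12\|h^M\|_H^2\le(1+o(1))\frac{(2+\theta')^2}{2\alpha^2}|t|_0L^2 .
$$
By Lemma 3.3, uniformly in $\zeta\in\mathcal G_\varepsilon$ and $M$, the value $Q_k(\zeta+h^M)$ tends to $Q_k(0)$ if $k\notin I$ or $M_k=0$. It tends to $\infty$ if $M_k=(2+\theta')L$. For each $\zeta$, the Poincaré–Miranda theorem thus provides $M$ with
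$$
Q_k(\zeta+h^M)=Q_k(0)+t_k\qquad\text{for all }k\in I .
$$
By (2.9), the Lipschitz constant of $M\mapsto Q(\zeta+h^M)$ is at most $\varepsilon^{-C}$. Hence $\zeta+h^M\in\mathcal A$ on at least a fraction $\varepsilon^{C'}$ of the cube.

By Fubini's theorem, some $M$ satisfies $\mu(\mathcal A-h^M)\ge\frac12\varepsilon^{C'}$. If $I$ is empty, this holds with $h^M=0$. Apply (2.5), and let first $\varepsilon\to0$, then $p\to\infty$ and $\theta'\to0$. This proves the first claim.

On $\mathcal A$ we have $\Phi\le\beta_\varepsilon(\frac12\|\eta-Q(0)-t\|_{\Sigma_0}^2+C\theta)$ for $\theta\le1$. Taking $t\in\mathcal T$ and $\theta\to0$ gives the bound for $Z$. The construction with $\zeta=0$ gives the bound for $F$. ∎

For $b\in X$, let $t(b)$ be the point of $\mathcal T$ nearest to $Q(b)-Q(0)$, with ties broken in a fixed order. This definition does not involve $\varphi$ or $\mathcal G_\varepsilon$.

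**Lemma 4.2.** *If $Y(b)\le(J^*+o(1))L^2$, then $b$ is admissible, and*
$$
Q(b)-Q(0)-t(b)\to0,\qquad\|b-h_{t(b)}\|_\infty=o(L).
$$

*Proof.* Write $b=\zeta+h$ with $\|h\|_H=d(b)=\mathcal O(L)$. It suffices to argue along subsequences. By Lemma 3.3(1), we may assume that $Q(b)-Q(0)\to t\in[0,\infty]^K$.

Let $I$ be the support of $t$. Lemma 3.3(2) with $W=\emptyset$ and a diagonal argument give points $y_k\to x_k$, $k\in I$, with $h(y_k)\le-(2-o(1))L$. Put $h'=-2L\sum_{k\in I}c_{y_k}$. By the reproducing property,
$$
\tfrac12\|h\|_H^2=\tfrac12\|h-h'\|_H^2+\langle h,h'\rangle_H-\tfrac12\|h'\|_H^2\ge\tfrac12\|h-h'\|_H^2+\Big(\frac{2|I|}{\alpha^2}-o(1)\Big)L^2 .
$$
If $\beta=0$, then $J^*=0$, which forces $I=\emptyset$. If $\beta>0$, then $\Phi(b)=\mathcal O(L^2)$ forces $t$ to be finite. In both cases
$$
J^*\ge J(t)+\limsup\tfrac12L^{-2}\|h-h'\|_H^2 .
$$
Hence $t\in\mathcal T$ and $\|h-h'\|_\infty=o(L)$.

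Suppose that $|y_k-x_k|\ge2\theta\varepsilon$ along a subsequence, for some $k\in I$ and $\theta>0$. Then
$$
h\ge-(2e^{-\theta^2}+o(1))L\quad\text{on }B_{r_0}(x_k)\setminus B_{|y_k-x_k|/2}(y_k).
$$
Lemma 3.3(2) gives $t_k=0$, a contradiction. So $|y_k-x_k|=o(\varepsilon)$, and therefore $\|h'-h_t\|_\infty=o(L)$. With (R2), the claim follows. ∎

**Lemma 4.3.** *Let $\mathcal P=\{Y\le\log(1/Z)+L^{3/2}\}$. For every $C_1\ge0$,*
$$
\mathbb E^\eta\big[e^{C_1\|\xi\|_\infty}\mathbf 1_{\xi\notin\mathcal P}\big]\to0 .
$$

*Proof.* By (2.4), $\mathbb E[e^{\theta d(\xi)^2/2}]\le(1-\theta)^{-1}$ for $0\le\theta<1$. Let $A\ge1$ and $\theta=1-1/A$. On $\{Y>A\}$ we have $e^{-\Phi}\le e^{-\theta\Phi}\le e^{-\theta A}e^{\theta d^2/2}$. Hence
$$
\mu^\eta(Y>A)\le Z^{-1}Ae^{1-A}.
$$
Moreover, $\|b\|_\infty\le L+C\,Y(b)^{1/2}$ and $0\le\log(1/Z)\le CL^2$. For $s\ge L^{3/2}$ and small $\varepsilon$, the set $\{s<Y-\log(1/Z)\le s+1\}$ therefore contributes at most $\exp(-s+CL+C\sqrt s)\le e^{-s/2}$. Sum over $s\in L^{3/2}+\mathbb N_0$. ∎

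### 4.2. Asymptotics of the posterior mean

**Theorem 4.4.** *In the setting of Section 2.1, let $\alpha>0$, $\beta\in[0,\infty)$ and $\eta\in\mathbb R^K$ be arbitrary. Put $\bar t=\mathbb E^\eta[t(\xi)]$, which lies in the convex hull of the minimizers of (4.1). Then*
$$
\big\|\mathbb E^\eta[\xi]-m(\eta-\bar t)\big\|_1=o(\kappa), \tag{4.2}
$$
$$
\mathbb E^\eta\big|Q(\xi)-Q(0)-t(\xi)\big|\to0,\qquad\mathbb E^\eta\|\xi-h_{t(\xi)}\|_\infty=o(L). \tag{4.3}
$$
*If $J$ has a unique minimizer $t^*$, then $t(\xi)=\bar t=t^*$.*

*Proof.* By Lemma 4.1, Lemma 4.2 applies uniformly on $\mathcal P$. Together with Lemma 4.3 and (2.9), this gives (4.3).

For (4.2), put $\mathcal N_r=\bigcup_kB_r(x_k)$ if $\beta>0$, and $\mathcal N_r=\emptyset$ if $\beta=0$. Let
$$
\mathfrak e=\mathbb E^\eta[\xi]-m(\eta-\bar t),\qquad\psi=\operatorname{sign}(\mathfrak e)\,\mathbf 1_{\mathcal D\setminus\mathcal N_{2\rho}} .
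$$
Split $(\pi\alpha^2\varepsilon^2)^{-1}\mathcal C\psi=\varphi+\varphi'$, where $\varphi'$ is the restriction to $\mathcal N_\rho$. Then $|\varphi|\le1$, $\varphi=0$ on $\mathcal N_\rho$, and
$$
|\varphi'|\le e^{-\rho^2/\varepsilon^2}\le e^{-L^{3/2}}.
$$
The family $\varphi$ is deterministic and was defined without reference to $\mathcal G_\varepsilon$. We may therefore use it in Lemma 3.1.

By (2.9), identity (2.6) applies to $\Theta=e^{-\Phi}$. It gives
$$
\begin{aligned}
\kappa^{-1}\int_{\mathcal D\setminus\mathcal N_{2\rho}}|\mathfrak e|=\mathbb E^\eta\Big[&\langle\eta-Q(\xi),\mathrm D_\xi Q[\varphi+\varphi']\rangle_{\Sigma_0}\\
&-\langle\eta-Q(0)-t(\xi),\mathrm D_0Q[\varphi+\varphi']\rangle_{\Sigma_0}\Big].
\end{aligned} \tag{4.4}
$$
The complement of $\mathcal P$ contributes $o(1)$, by Lemma 4.3 and (2.9). On $\mathcal P$ we have $|Q(\xi)|+\|\mathrm D_\xi Q\|\le\varepsilon^{-C}$, so the terms with $\varphi'$ are negligible. The remaining terms tend to zero uniformly on $\mathcal P$, by Lemmas 4.2 and 3.4. Here the support condition of Lemma 3.4 holds by construction if $\beta>0$, and is void if $\beta=0$. Thus (4.4) tends to zero.

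It remains to treat $\mathcal N_{2\rho}$ when $\beta>0$. In this case $\kappa$ is of order $\varepsilon^2L^2$. By (2.2), $\int_{\mathcal N_{2\rho}}|m(\eta-\bar t)|=o(\kappa)$. Under the prior, the variable
$$
\Xi=\int_{\mathcal N_{2\rho}}\operatorname{sign}(\mathbb E^\eta[\xi])\,\xi
$$
is centered Gaussian with variance $\mathfrak v\le C\varepsilon^2\rho^2$. Since $\mathrm d\mu^\eta/\mathrm d\mu\le1/Z$, Jensen's inequality gives $\lambda\mathbb E^\eta[\Xi]\le\log(1/Z)+\lambda^2\mathfrak v/2$ for all $\lambda>0$. Hence
$$
\int_{\mathcal N_{2\rho}}\big|\mathbb E^\eta[\xi]\big|=\mathbb E^\eta[\Xi]\le\sqrt{2\mathfrak v\log(1/Z)}\le C\varepsilon^2L^{7/4}=o(\kappa).\qquad∎
$$

**Corollary 4.5.** *Let $y=\eta-Q(0)\ne0$ and, with $\inf\emptyset=\infty$,*
$$
\beta_c=\frac4{\alpha^2}\inf\bigg\{\frac{|t|_0}{\|y\|_{\Sigma_0}^2-\|y-t\|_{\Sigma_0}^2}\;:\;t\in[0,\infty)^K,\ \|y-t\|_{\Sigma_0}<\|y\|_{\Sigma_0}\bigg\}>0 .
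$$
*If $\beta<\beta_c$, and in particular for fixed noise and any amplitude, then*
$$
\frac{\|\mathbb E^\eta[\xi]-m(\eta)\|_1}{\|m(\eta)\|_1}\to0 .
$$
*If $\beta>\beta_c$, this ratio has a positive lower limit.*

*Proof.* If $\beta<\beta_c$, then $\mathcal T=\{0\}$, and the claim follows from (4.2) and (2.2). If $\beta>\beta_c$, then $\mathcal T$ is a finite subset of $[0,\infty)^K\setminus\{0\}$, so $\bar t$ stays away from zero. By (4.2) and (2.2), the ratio equals
$$
\frac{\|\langle\bar t,S_0\rangle_{\Sigma_0}\|_1}{\|\langle y,S_0\rangle_{\Sigma_0}\|_1}+o(1).
$$
The components of $S_0$ are linearly independent, as shown after (2.2). ∎

The threshold is one-sided because the two tails of the pressure differ.

**Corollary 4.6.** *For every $s>0$ and every sensor,*
$$
L^{-2}\log\mu\big(Q_k>Q_k(0)+s\big)\to-\frac2{\alpha^2},\qquad L^{-2}\log\mu\big(Q_k<Q_k(0)-s\big)\to-\infty .
$$

*Proof.* The lower bound in the first limit follows from Lemma 4.1. Let $\theta\in(0,2)$ and $R>0$. By Lemma 3.3 and (2.3), for small $\varepsilon$ the first event implies $d>(2-\theta)L/\alpha$, and the second implies $d>RL$. Apply (2.4). ∎

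## 5. Iterative improvement of the reference point

### 5.1. Convergence of the iteration

For a centered prior, the iteration of [8, Section 4] reads
$$
b^{(0)}=0,\qquad b^{(n+1)}=T(b^{(n)}),\qquad T(b)=\mathcal C\langle\eta-Q(b),S_b\rangle_\Sigma .
$$

**Theorem 5.1.** *For all $\alpha$, $\beta$ and $\eta$, and all sufficiently small $\varepsilon$, the iteration converges in $X$. Its limit $b^\star$ satisfies*
$$
\|b^\star\|_\infty\to0,\qquad\|b^\star-m(\eta)\|_1=o(\kappa).
$$

*Proof.* On a small closed ball about $0$ in $X$, independent of $\varepsilon$, the map $b\mapsto\langle\eta-Q(b),S_b\rangle_{\Sigma_0}$ is bounded and Lipschitz into $L^\nu$. We have $\|\mathcal C\|_{L^\nu\to X}\le C\varepsilon^{2-2/\nu}$. So the supremum and the Lipschitz constant of $T$ on this ball are $\mathcal O(L^2\varepsilon^{2-2/\nu})=o(1)$. The contraction principle gives convergence and $\|b^\star\|_\infty\to0$.

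Finally, $\|\mathcal C\|_{L^1\to L^1}\le\pi\alpha^2\varepsilon^2$ yields
$$
\|b^\star-m(\eta)\|_1=\|T(b^\star)-T(0)\|_1\le C\kappa\|b^\star\|_\infty .\qquad∎
$$

### 5.2. Connection to Tikhonov regularization

Since $H$ embeds compactly into $X$, the functional $F$ has global minimizers.

**Theorem 5.2.** *Let $b^\dagger$ be a global minimizer of $F$, and let $t=t(b^\dagger)\in\mathcal T$. Then*
$$
\|b^\dagger-m(\eta-t)\|_1=o(\kappa),\qquad\|b^\dagger-h_t\|_\infty=o(L).
$$
*If $J$ has a unique minimizer, then $\mathbb E^\eta[\xi]-b^\dagger$ is $o(\kappa)$ in $L^1$ and $o(L)$ in $L^\infty$. If $\beta>\beta_c$, then $\|b^\dagger-b^\star\|_\infty=(2+o(1))L$.*

*Proof.* Since $0\in\mathcal G_\varepsilon$, Lemma 4.1 gives $Y(b^\dagger)\le F(b^\dagger)\le(J^*+o(1))L^2$. So Lemma 4.2 applies and gives the second estimate.

The Euler–Lagrange equation in the direction $\mathcal C\psi$ is
$$
\int\psi\,b^\dagger=\langle\eta-Q(b^\dagger),\mathrm D_{b^\dagger}Q[\mathcal C\psi]\rangle_\Sigma .
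$$
Hence (4.4) holds for $\mathfrak e=b^\dagger-m(\eta-t)$, with the posterior replaced by the point mass at $b^\dagger$. As before, it tends to zero by Lemmas 4.2 and 3.4. For $\beta>0$, (2.3) gives
$$
\int_{\mathcal N_{2\rho}}|b^\dagger|\le C\rho\|b^\dagger\|_2\le C\rho\,\varepsilon\|b^\dagger\|_H=o(\kappa).
$$
This proves the first estimate. The remaining claims follow from Theorems 4.4 and 5.1. ∎

## 6. Examples

### 6.1. Independent measurement noise

If $\Sigma_0$ is diagonal, then (4.1) decouples. Let
$$
z_k=\lim_{\varepsilon\to0}\frac{\eta_k-Q_k(0)}{L\,\Sigma_{kk}^{1/2}},
$$
and assume that no $z_k$ equals $2/\alpha$. The unique minimizer has $t_k^*=\eta_k-Q_k(0)$ if $z_k>2/\alpha$, and $t_k^*=0$ otherwise.

Thus $m(\eta-t^*)$ is formula (1.1) with the sensors satisfying $z_k>2/\alpha$ deleted. By (4.3), the posterior explains each deleted reading by a permeability $\varepsilon^{2+o(1)}$ at that sensor. Readings below their prediction are never deleted.

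### 6.2. Darcy flow on an interval

The result fails in one dimension. Take $\mathcal D=(0,1)$, one sensor, fixed noise and $\eta\neq Q(0)$. Then
$$
Q(b)=\int_0^{x_1}e^{-b(y)}(\bar y_b-y)\,\mathrm dy,\qquad S_b(y)=-e^{-b(y)}(\bar y_b-y)(\mathbf 1_{y<x_1}-\vartheta_b),
$$
where $\bar y_b=\int_0^1ye^{-b}\big/\int_0^1e^{-b}$ and $\vartheta_b=\int_0^{x_1}e^{-b}\big/\int_0^1e^{-b}$.

Put $\lambda=\mathbb E[e^{-\xi(y)}]=e^{\alpha^2/2}$. By the ergodic theorem, $\bar y_\xi\to\frac12$, $\vartheta_\xi\to x_1$ and $Q(\xi)\to\lambda Q(0)$ in every $L^p(\Omega)$ with $p<\infty$. Hence, uniformly in $y$,
$$
\mathbb E^\eta[(\eta-Q(\xi))S_\xi(y)]\to\lambda(\eta-\lambda Q(0))S_0(y).
$$
By (2.6), the posterior mean is asymptotic to $m(\eta)$ multiplied by
$$
\frac{\lambda(\eta-\lambda Q(0))}{\eta-Q(0)} .
$$
This factor equals one only for $\eta=(1+\lambda)Q(0)$. In the plane, duality replaces $\lambda$ by $1$.

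## 7. Conclusion

For planar log-normal Darcy flow, a short correlation length can take the place of a small amplitude in the second-order formula for the posterior mean. The formula is asymptotically exact down to an explicit noise level. Below that level, the posterior and the Tikhonov minimizer both correct the data through the finite-dimensional problem (4.1), while the reference point iteration does not.

The results are limits without rates. They are stated in $L^1$ because the sensitivity of a point sensor is in general not square-integrable. They concern a Gaussian prior and do not cover the uniformly distributed coefficients used in the computations of [8]. Noise levels much smaller than $1/\log(1/\varepsilon)$ remain open.

## References

1. S. Armstrong and T. Kuusi, *Renormalization group and elliptic homogenization in high contrast*, arXiv:2405.10732.
2. G. Bal, R. Ghanem, and I. Langmore, *Large deviation theory for a homogenized and "corrected" elliptic ODE*, arXiv:1012.0763.
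3. P. Bella, B. Fehrman, and F. Otto, *A Liouville theorem for elliptic systems with degenerate ergodic coefficients*, Ann. Appl. Probab., 28 (2018).
4. V. I. Bogachev, *Gaussian Measures*, AMS, 1998.
5. C. Borell, *The Brunn–Minkowski inequality in Gauss space*, Invent. Math., 30 (1975).
6. N. Clozeau, A. Gloria, and S. Qi, *Quantitative homogenization for log-normal coefficients*, arXiv:2403.00168.
7. G. Dagan, *A note on higher-order corrections of the head covariances in steady aquifer flow*, Water Resour. Res., 21 (1985).
8. J. Dölz and D. Ebert, *Local sensitivity analysis for Bayesian inverse problems*, arXiv preprint, March 2025.
9. A. M. Dykhne, *Conductivity of a two-dimensional two-phase system*, Sov. Phys. JETP, 32 (1971).
10. K. Gröger, *A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations*, Math. Ann., 283 (1989).
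11. V. V. Jikov, S. M. Kozlov, and O. A. Oleinik, *Homogenization of Differential Operators and Integral Functionals*, Springer, 1994.
12. A. Katsevich and A. Katsevich, *High-dimensional Laplace asymptotics up to the concentration threshold*, arXiv:2602.23151.
13. J. B. Keller, *A theorem on the conductivity of a composite medium*, J. Math. Phys., 5 (1964).
14. P. K. Kitanidis and E. G. Vomvoris, *A geostatistical approach to the inverse problem in groundwater modeling (steady state) and one-dimensional simulations*, Water Resour. Res., 19 (1983).
15. M. Ledoux, *Isoperimetry and Gaussian analysis*, in Lecture Notes in Math. 1648, Springer, 1996.
16. G. Matheron, *Éléments pour une théorie des milieux poreux*, Masson, 1967.
17. N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa, 17 (1963).
18. J. Nolen and G. Papanicolaou, *Fine scale uncertainty in parameter estimation for elliptic equations*, Inverse Problems, 25 (2009).
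19. J. Nolen, G. A. Pavliotis, and A. M. Stuart, *Multiscale modelling and inverse problems*, arXiv:1009.2943.
20. A. O'Hagan, *On outlier rejection phenomena in Bayes inference*, J. Roy. Statist. Soc. Ser. B, 41 (1979).
21. W. Prager and J. L. Synge, *Approximations in elasticity based on the concept of function space*, Quart. Appl. Math., 5 (1947).
22. P. N. Raanes, A. S. Stordal, and G. Evensen, *Revising the stochastic iterative ensemble smoother*, Nonlinear Process. Geophys., 26 (2019).
23. C. Schillings, B. Sprungk, and P. Wacker, *On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems*, Numer. Math., 145 (2020).
24. G. Talenti, *Elliptic equations and rearrangements*, Ann. Scuola Norm. Sup. Pisa, 3 (1976).
25. K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math., 5 (1971).
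26. T.-C. J. Yeh, M. Jin, and S. Hanna, *An iterative stochastic inverse method: Conditional effective transmissivity and hydraulic head fields*, Water Resour. Res., 32 (1996).
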